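# Estimating a random vector that need not be log-concave: a sharp threshold for uniqueness of the optimal silence set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random vector $X\in\mathbb R^n$ is transmitted only when it leaves a silence set of probability $\eta$. For scalar log-concave $X$, with square or absolute error, Rabi, Wu, Singh and Johansson proved that the best silence set is essentially unique and is found by iterated centering. We prove both conclusions in every dimension, for the error $|x|^s$ with $1\le s\le 2$, whenever the density $p$ has $p^{-1/\beta}$ convex for some $\beta\ge n-1+1/s$. The link may be ideal or may lose samples. The class contains the Cauchy and Student densities, and for $s>1$ it reaches beyond Borell's convex measures. The threshold is exact: below it, uniqueness can fail with an arbitrarily small loss probability. Finally, we show that for log-concave densities on an ideal link, the worst-case relative excess mean square error after $k$ centering steps has order $1/(k\eta^2)$, with constants free of the dimension.

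## I. Introduction

A sensor observes a random vector $X$, and a remote station wants to know its value. To save transmissions, the two agree on a *silence set* $S$. The sensor sends $X$ when $X\notin S$. When nothing arrives, the station uses a fixed estimate $c$. The design task is to choose $S$ and $c$ under a budget on the transmission probability.

The best $S$ for a given $c$ is easy to find, and so is the best $c$ for a given $S$. Alternating the two steps is called *centering*. We ask for which densities centering solves the joint problem, and how quickly.

### A. Previous results

Molin and Hirche [1] analysed the alternating scheme for symmetric unimodal noise. Rabi, Wu, Singh and Johansson [2] removed symmetry in the one-step problem. Their Theorems 1 and 2 treat a scalar log-concave density and an ideal link, under square and absolute error respectively. The optimal interval is either unique or belongs to a sliding family of intervals of one length, and every centered interval is optimal. They also conjectured that centering converges fast for all log-concave densities.

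In statistics, the optimal $c$ for an ideal link is known as the impartially trimmed mean [3], and centering is a concentration step [4]. The uniqueness results that we know of there, and for related robust functionals, concern scalar unimodal laws under regularity conditions [5], [6], or vector laws with symmetry [7], [8].

### B. Densities beyond the log-concave class

For $\beta>0$, let $\mathcal P_\beta$ consist of the probability densities that equal $V^{-\beta}$ on an open convex set $\Omega\subset\mathbb R^n$ and vanish elsewhere, where $V:\Omega\to[0,\infty)$ is convex. These classes grow as $\beta$ decreases, and each contains all log-concave densities. The Student density with $\nu$ degrees of freedom lies in $\mathcal P_{n+\nu}$.

Borell [9] showed that $\mathcal P_n$ is exactly the class of densities whose laws satisfy
$$P((1-t)A+tB)\ge\min\{P(A),P(B)\}\tag{1}$$
for all compact sets $A,B$ and all $t\in[0,1]$. For $\beta\ge n$, and in particular for log-concave densities, the convexity that we need follows at once from (1). We claim no novelty for that implication.

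For $\beta<n$, inequality (1) fails even for balls. The extensions of Dancs and Uhrin [10] to this range lose a factor or need extra hypotheses. Two members of $\mathcal P_{n-1/2}\setminus\mathcal P_n$ are the density proportional to $|x|^{1/2-n}e^{-|x|}$ and, for $n=1$, the $\chi^2_1$ density.

### C. Our results

Section II reduces the design to minimizing a function of $c$, on a link that may lose samples.

In Section III we prove a substitute for (1): if $1\le s\le2$ and $\beta\ge n-1+1/s$, then the $s$-th power of the radius of a ball of fixed probability is convex in its center. This gives our main result, Theorem 1. Theorems 1 and 2 of [2] are its scalar, log-concave, lossless cases.

In Section IV we show that no smaller exponent works for all loss probabilities. For the ideal link alone, we show failure when $\beta<n-1$, and we identify the exact class of continuous scalar densities. For the ideal link with $n\ge2$, the range $n-1\le\beta<n-1+1/s$ is left open.

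Section V determines the worst-case speed of centering.

## II. Centering finds stationary points of the distortion

Throughout, $p$ is positive on an open convex set $\Omega$ and zero elsewhere, and $P$ is the law of $X$. Sets that differ by a $P$-null set are identified. Each transmission is lost with probability $\varepsilon$, independently of $X$, and the station cannot tell loss from silence.

**Problem 1.** Given $s\ge1$, $\eta\in(0,1)$ and $\varepsilon\in[0,1)$, choose $c\in\mathbb R^n$ and a set $S$ with $P(S)\ge\eta$ to minimize
$$D(S,c)=(1-\varepsilon)\int_S|x-c|^s\,p(x)\,dx+\varepsilon\,\mathbb E|X-c|^s .$$

If $\varepsilon>0$, we assume $\mathbb E|X|^s<\infty$. If $\varepsilon=0$, the last term is omitted and no moment is needed. Distortions $(x^TMx)^{s/2}$ with $M\succ0$ are covered too, since linear changes of variable preserve $\mathcal P_\beta$.

For $0<u<1$, let $r_u(c)$ be the radius for which the ball $B(c,r_u(c))$ has probability $u$. It is unique because $\Omega$ is connected. It is continuous and strictly increasing in $u$, and 1-Lipschitz in $c$.

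For fixed $c$, the exchange argument of [2, Lemma 1] shows that the only best set is $S(c)=B(c,r_\eta(c))$. So we must minimize
$$J(c)=(1-\varepsilon)F(c)+\varepsilon\,\mathbb E|X-c|^s,\qquad F(c)=\int_0^\eta r_u(c)^s\,du.\tag{2}$$
Since $F(c)/\eta$ increases strictly with $\eta$, the case $\varepsilon=0$ has the same solutions as the conditional formulation in [2].

**Definition 1.** The *centering algorithm* takes $c_{k+1}$ to be a minimizer of $D(S(c_k),\cdot)$. The point $c$, and the ball $S(c)$, are *centered* if $c$ minimizes $D(S(c),\cdot)$.

**Lemma 1.** *The function $J$ is continuously differentiable and tends to infinity with $|c|$. Its critical points are the centered points. Under centering, $J(c_k)$ does not increase, and every limit point of $(c_k)$ is centered.*

*Proof.* Put $G(c,z)=D(S(c),z)$. It is convex in $z$, and $G$ and $\nabla_zG$ are jointly continuous by dominated convergence. Also $J(z)\le G(c,z)$, with equality at $z=c$. Hence
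$$G(z,z)-G(z,c)\le J(z)-J(c)\le G(c,z)-G(c,c).$$
So $\nabla J(c)=\nabla_zG(c,c)$, which vanishes exactly when $c$ is centered. Growth at infinity holds because each $r_u(c)\to\infty$.

For every $z$ we have $J(c_{k+1})\le G(c_k,c_{k+1})\le G(c_k,z)$. Taking $z=c_k$ gives monotonicity. Passing to a limit point $c$ gives $G(c,c)\le G(c,z)$. ∎

## III. Uniqueness of the optimal silence ball

We first slide an interval of fixed mass along a line, as in [2], but we track the curvature of its half-length. We then pass to $\mathbb R^n$ by cutting the density into segments.

### A. A power of the radius is convex

**Lemma 2.** *Let $1\le s\le2$. Let $q$ be integrable, take values in $(0,\infty]$ on an open interval, and vanish elsewhere. Suppose that $q^{-s}$ is convex on that interval. For $0<m<\int q$, define $\rho(c)$ by $\int_{c-\rho}^{c+\rho}q=m$. Then $\rho^s$ is convex on $\mathbb R$.*

*Proof.* Restrict $q^{-s}$ to compact subintervals, mollify it with an even kernel, and add a small constant. The resulting densities lie below $q$ and converge to it in $L^1$, so their functions $\rho$ converge pointwise. We may therefore assume that the support is compact, and that $v=1/q$ is smooth and positive on it.

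Slide an interval $[a,b]$ of mass $m$ through the support. Let a dot denote differentiation with respect to the mass to the left of $a$. With $A=v(a)$ and $B=v(b)$, we have $\dot a=A$ and $\dot b=B$. Thus
$$\omega:=\frac{d\rho}{dc}=\frac{B-A}{A+B},\qquad \dot\omega=\frac{2AB\,(v'(b)-v'(a))}{(A+B)^2}.\tag{3}$$
We must show that $\rho^{s-1}\omega$ does not decrease, that is, $(s-1)\dot\rho\,\omega+\rho\,\dot\omega\ge0$. After multiplication by $(A+B)^2$, this reads
$$\tfrac{s-1}{2}(B-A)(B^2-A^2)+AB\,(b-a)\,(v'(b)-v'(a))\ge0.$$
Convexity of $v^s$ gives
$$sA^{s-1}v'(a)\le\frac{B^s-A^s}{b-a}\le sB^{s-1}v'(b).$$
It is therefore enough that
$$\tfrac{s-1}{2}(B-A)(B^2-A^2)\ge\tfrac{AB}{s}(B^s-A^s)(A^{1-s}-B^{1-s}).$$
Both sides are symmetric and homogeneous of degree three. So take $A=e^{-x}$ and $B=e^x$ with $x\ge0$. The inequality becomes
$$(s-1)\sinh x\cdot\frac{\sinh 2x}{2}\ \ge\ \sinh((s-1)x)\cdot\frac{\sinh sx}{s}.$$
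This holds factor by factor, because $\sinh$ is convex on $[0,\infty)$ and $1\le s\le2$.

For smaller $c$, the interval overhangs the left end of the support, and $\rho$ has slope $-1$. For larger $c$, it has slope $+1$. As $|\omega|<1$, convexity persists across both junctions. ∎

We use the localization method of Lovász and Simonovits [11], in the form proved by Klartag [12, Theorem 1.2, with $\kappa=0$, $N=n$].

**Needle decomposition.** *Let $\Omega\subset\mathbb R^n$ be open and convex, $n\ge2$. Let $\psi$ be integrable, with bounded support and $\int_\Omega\psi=0$. Then Lebesgue measure on $\Omega$ is a mixture $\int\lambda_I\,d\nu(I)$ such that, for almost every $I$:*

- *$\int\psi\,d\lambda_I=0$;*
- *$\lambda_I$ is either a point mass, or has density $\ell^{n-1}$ on an open interval $I$ of a line, with $\ell$ positive and concave.*

For $n=1$ we use the single needle $\Omega$.

**Lemma 3.** *Let $1\le s\le2$ and $p\in\mathcal P_{n-1+1/s}$. Then $r_u^s$ is convex on $\mathbb R^n$ for every $u\in(0,1)$.*

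*Proof.* Fix points $z_0,z_1$. For $t\in[0,1]$, let $B_t$ be the ball with center $z_t=(1-t)z_0+tz_1$ and radius
$$\big((1-t)\,r_u(z_0)^s+t\,r_u(z_1)^s\big)^{1/s}.$$
We must show that $P(B_t)\ge u$.

Decompose with $\psi=(1_{B_1}-1_{B_0})p$, and put $P_I=p\,\lambda_I$. For almost every $I$, the measure $P_I$ is finite and gives the same mass $m_I$ to $B_0$ and $B_1$. Since $\int m_I\,d\nu=u$, it suffices to prove
$$P_I(B_t)\ge m_I.\tag{4}$$
This is trivial if $m_I=0$. If $m_I$ is the full mass of $P_I$, it follows from $B_0\cap B_1\subset B_t$. These two cases cover the point masses.

Call the remaining needles *active*. On an active needle, $P_I$ has density $q=\ell^{n-1}V^{-(n-1+1/s)}$, so
$$q^{-s}=V^{N+1}/\ell^{N},\qquad N=s(n-1).$$
The function $(y,l)\mapsto y^{N+1}/l^N$ is convex for $y\ge0$ and $l>0$. It is nondecreasing in $y$ and nonincreasing in $l$. Hence $q^{-s}$ is convex, and Lemma 2 applies with $m=m_I$.

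Let $h(z)$ be the distance from $z$ to the line of the needle, and let $\pi z$ be the coordinate of its projection. The ball about $z$ with $P_I$-mass $m_I$ has radius $R(z)$, where
$$R(z)^2=h(z)^2+\rho(\pi z)^2.\tag{5}$$
So $R^s$ is the $\ell_{2/s}$ norm of the pair $(h^s,(\rho\circ\pi)^s)$. Both entries are nonnegative and convex, and $2/s\ge1$, so $R^s$ is convex. As $R(z_i)=r_u(z_i)$ for $i=0,1$, the radius of $B_t$ is at least $R(z_t)$. This proves (4). ∎

### B. A ball can slide only where the density is flat

**Lemma 4.** *Let $p\in\mathcal P_{n-1/2}$, and suppose that $r_u$ is constant on a segment $[z_0,z_0+d]$ with $d\neq0$. Then $p(x+d)=p(x)$ for almost every $x\in B(z_0,r_u(z_0))$. Moreover, $p$ is constant on some segment of $\Omega$ parallel to $d$.*

*Proof.* Follow the previous proof with $s=2$ and $z_1=z_0+d$. Now $P(B_t)=u$. So for almost every needle, (4) is an equality at all rational $t$.

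On an active needle, $R(z_t)$ is then constant. Both terms in (5) are convex in $t$, and the first is strictly convex unless the needle is parallel to $d$. So almost all active needles are parallel to $d$. On the other needles, $\psi$ vanishes almost everywhere.

Consequently $\int\psi\varphi=0$ for every bounded Borel $\varphi$ that is constant along $d$. By Fubini's theorem, the chords of $\Omega$ parallel to $d$, with $\ell\equiv1$, form another needle decomposition for $\psi$. Equality in (4) holds for this decomposition as well, and by continuity it holds for all $t$.

Let $\mathcal L$ be the set of lines parallel to $d$ that meet $\Omega\cap\operatorname{int}B_0$. It is identified with an open convex subset of $d^\perp$. On such a line, let $[a,b]$ be the chord of $B_0$, and let $L$ be the length of the chord of $\Omega$. For almost every line, the mass of $[a+y,b+y]$ is a positive constant for $0\le y\le|d|$. There are two cases.

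*Case 1: this constant is the whole mass of the line.* Then $L\le b-a-|d|$.

*Case 2: it is smaller.* Then at least one of $a+y$ and $b+y$ lies in $\Omega$. Differentiation gives $p(a+y)=p(b+y)$ for almost every $y$, so both lie in $\Omega$. The convex function $V$ thus has horizontal secants over all these intervals. Hence $V$ is constant on $(a,b+|d|)$, and $L\ge b-a+|d|$.

By concavity of chord lengths, $L-(b-a)$ is continuous or identically infinite on the connected set $\mathcal L$. So the same case holds for almost all lines. It is Case 2, because $0<u<1$ forces $\Omega$ to cross the sphere $\partial B_0$. On almost every line outside $\mathcal L$, both balls have zero mass. The lemma follows. ∎

### C. Centering minimizes the distortion

**Theorem 1.** *Let $s\ge1$, and let $p\in\mathcal P_\beta$ with*
$$\beta\ \ge\ n-1+\frac1{\min\{s,2\}}.$$
*Then the following hold for every $\eta\in(0,1)$ and every $\varepsilon\in[0,1)$.*

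*(a) The optimal silence sets are exactly the centered balls. The centered points form a nonempty compact convex set $C^*$.*

*(b) One of two alternatives holds:*

- *$C^*$ is a single point, and the optimal silence set is unique.*
- *$\varepsilon=0$, and the optimal balls form a sliding family with a common radius. For $c,c'\in C^*$, we have $p(x+c'-c)=p(x)$ almost everywhere on $S(c)$. This can happen only if $p$ is constant on some segment of $\Omega$.*

*(c) From every starting point, centering gives $J(c_k)\to\min J$ and $\operatorname{dist}(c_k,C^*)\to0$.*

*Proof.* Each $r_u^s$ is convex by Lemma 3; for $s>2$, write it as $(r_u^2)^{s/2}$. By (2), $F$ and $J$ are convex. Lemma 1 now gives (a) and (c).

For (b), first let $\varepsilon>0$. Every minimizer of $D(S,\cdot)$ lies in $\Omega$, since at any other point a separating hyperplane provides a direction of descent. On $\Omega$, the function $\mathbb E|X-c|^s$ is strictly convex: for $c\ne c'$, the midpoint inequality is strict whenever $X$ is near $(c+c')/2$. So $C^*$ is a single point.

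Now let $\varepsilon=0$, and let $c\neq c'$ lie in $C^*$. Then $F$ is constant on $[c,c']$. The functions $r_u^s$ are convex and depend continuously on $u$, so each with $u\le\eta$ is affine on $[c,c']$. Put
$$\sigma(u)=r_u(c')^s-r_u(c)^s,\qquad\text{so that}\quad\int_0^\eta\sigma(u)\,du=0.$$
If $\sigma(u)=0$, then $r_u$ is constant on $[c,c']$, and Lemma 4 gives $\sigma=0$ on all of $(0,u]$. So the zeros of the continuous function $\sigma$ form an initial interval, possibly empty, beyond which $\sigma$ has one sign. Its integral is zero, so $\sigma\equiv0$. Lemma 4 with $u=\eta$ completes the proof. ∎

## IV. The threshold is sharp

Our counterexamples live on thin cones. Let $Y$ have a positive continuous density $q$ on a bounded open interval, and let $\ell$ be affine and positive there. Let $U$ be independent of $Y$ and uniform on the unit ball of $\mathbb R^{n-1}$. For $\tau>0$, put
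$$X=(Y,\ \tau\,\ell(Y)\,U),$$
with $X=Y$ when $n=1$. The density of $X$ is proportional to $q(x_1)/\ell(x_1)^{n-1}$ on a convex set.

Write $J_Y$ and $F_Y$ for the functions (2) of $Y$. Comparing distances gives
$$J(c)\ge J_Y(c\cdot e_1),\qquad J(te_1)\to J_Y(t)\ \text{ as }\tau\to0,\ \text{uniformly in }\varepsilon.\tag{6}$$
At any point where a scalar density $q$ is positive and continuous, $r_u(t)\sim u/(2q(t))$. Hence
$$F_Y(t)\sim\frac{\eta^{s+1}}{(s+1)\,(2q(t))^s}\qquad(\eta\to0).\tag{7}$$

### A. Uniqueness fails below the threshold

**Theorem 2.** *Let $n\ge1$, $1\le s\le2$ and $0<\beta<n-1+1/s$. There exist a density in $\mathcal P_\beta$ with bounded support, a level $\eta$, and loss probabilities $0<\varepsilon_1<\varepsilon_2$ such that:*

- *at $\varepsilon_1$ there are two different optimal silence sets, and the set of optimal estimates is disconnected;*
- *at $\varepsilon_2$ some centered ball is not optimal.*

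*The example can be chosen with $\varepsilon_2$ as small as desired.*

*Proof.* Choose $\gamma\in(0,1/s)$ with $\beta\le n-1+\gamma$. Take $q(t)=(1-\gamma)t^{-\gamma}$ on $(0,1)$, and $\ell(t)=t$. Then $p\propto x_1^{-(n-1+\gamma)}$ on a cone, so $p\in\mathcal P_\beta$.

By (7), $F_Y(t)\sim\kappa t^a$, where $a=\gamma s<1$ and $\kappa$ is a constant times $\eta^{s+1}$. Write $\varepsilon/(1-\varepsilon)=\lambda\kappa$ and $g(t)=\mathbb E|Y-t|^s$. Then
$$\frac{J_Y}{(1-\varepsilon)\kappa}=\frac{F_Y}{\kappa}+\lambda g.$$
The function $g$ is 2-Lipschitz on $[0,1]$, and decreases strictly up to its minimizer $t_2\in(0,1)$. Choose $\Lambda$ with $\Lambda\,(g(t_2/2)-g(t_2))>1$. Since $a<1$, we can then choose $t_1\in(0,t_2/2)$ so that $t_0=t_1/2$ satisfies $t_1^a-t_0^a>\Lambda t_1$.

For all small $\eta$:

1. $J_Y(t_0)<J_Y(t_1)$ for every $\lambda\in[0,\Lambda]$, by the choice of $t_1$.
2. At $\lambda=\Lambda$, we have $J_Y(t_2)<\inf_{t\le t_1}J_Y(t)$, by the choice of $\Lambda$ and because $F_Y\ge0$.
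3. At $\lambda=0$, we have $\inf_{t\ge t_1}J_Y(t)=J_Y(t_1)$. Indeed $q$ decreases and $r_\eta(t_1)<t_1$, so $r_u(t)\ge r_u(t_1)$ for $t\ge t_1$ and $u\le\eta$.

Fix such an $\eta$, and then a small $\tau$. Let $m_\pm(\lambda)$ be the minimum of $J$ over the half-space $\pm(c\cdot e_1-t_1)\ge0$. Both minima are continuous in $\lambda$. By (6) and the three facts above:

- $J>m_-$ on the dividing hyperplane, for every $\lambda\in[0,\Lambda]$;
- $m_-(0)<m_+(0)$ and $m_-(\Lambda)>m_+(\Lambda)$.

At $\lambda=\Lambda$, the minimizer in the left half-space is therefore centered but not optimal. At some $\lambda\in(0,\Lambda)$ the two minima agree. There are then optimal estimates on both sides of the hyperplane, and none on it. Their silence sets differ, because $D(S,\cdot)$ has only one minimizer when $\varepsilon>0$, as in the proof of Theorem 1. Finally, $\Lambda\kappa\to0$ with $\eta$. ∎

### B. The ideal link

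Suppose that, on some hyperplane, $J$ exceeds its values at two points on opposite sides. Then each side contains a local minimizer. Either one of them is not optimal, or the optimal estimates do not form a convex set. So conclusion (a) of Theorem 1 fails.

This happens for $\varepsilon=0$ whenever $0<\beta<n-1$. Take $\ell(t)=1+t$ and $q(t)\propto(1+t)^{n-1}t^{-\beta}$, on a small interval around the strict minimum $t=\beta/(n-1-\beta)$ of this expression. Then $p\propto x_1^{-\beta}$ lies in $\mathcal P_\beta$, and (6) and (7) produce the hyperplane.

For $n=1$ we can describe the exact class. Sufficiency below rests on the idea behind Ibragimov's theorem [13], and overlaps with the scalar results in [5], [6].

**Theorem 3.** *Let $n=1$, $\varepsilon=0$ and $s\ge1$, and let $p$ be continuous on $\Omega$. The conclusions of Theorem 1 hold for every $\eta$ if and only if $p$ is unimodal and is constant on no subinterval of $\Omega$, except where it is maximal.*

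*Proof.* If $p$ is not unimodal, then (7) gives a barrier of the kind just described. If $p$ is constant on an interval below its supremum, then a short subinterval is centered, and (7) shows that it is not optimal.

Conversely, translate a centered interval to $[-r,r]$. Put
$$K(x)=(r^s-|x|^s)_+,\qquad Z(c)=\int K(x-c)\,p(x)\,dx.$$
Then $Z'(0)=0$. Also $F(c)\ge\eta r^s-Z(c)$, with equality at $c=0$.

Some mode $\mu$ lies in $(-r,r)$. Otherwise $p$ would be monotone there, hence constant because $Z'(0)=0$, and hence maximal. Write $\{p>y\}=(a_y,b_y)$, where $a_y\le\mu\le b_y$. Then
$$Z'(c)=\int_0^{\sup p}\big[K(a_y-c)-K(b_y-c)\big]\,dy.$$
For $c>0$, put $\theta=K(\mu-c)/K(\mu)$. Log-concavity of $K$ gives $K(a-c)\le\theta K(a)$ for $a\le\mu$, and $K(b-c)\ge\theta K(b)$ for $b\ge\mu$. Hence $Z'(c)\le\theta Z'(0)=0$. The case $c<0$ is symmetric. So $0$ maximizes $Z$, and the interval is optimal.

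If another center is optimal, say a positive one, then $Z'(c)=0$ for all small $c>0$. For such $c$, the two inequalities are strict when $a\in(-r,\mu)$ and $b\in(\mu,r)$. So $p$ is constant on each of these two intervals, and $Z'(0)=0$ makes the constants equal. The optimal intervals are then exactly those of length $2r$ within the flat top of $p$. Lemma 1 gives (c). ∎

## V. The speed of centering

In this section $s=2$. Put $w=(1-\varepsilon)\eta+\varepsilon$ and $\alpha=(1-\varepsilon)\eta/w$. The centering step is
$$c_{k+1}=\alpha\,T(c_k)+(1-\alpha)\,\mathbb EX,\qquad T(c)=\mathbb E[X\mid X\in S(c)],$$
with the last term omitted when $\varepsilon=0$.

### A. A rate up to the threshold

**Corollary 1.** *Let $p\in\mathcal P_{n-1/2}$. Then $(c_k)$ converges to a point of $C^*$. For every $c^*\in C^*$ and $k\ge1$,*
$$J(c_k)-J(c^*)\le\frac{w\,|c_0-c^*|^2}{k},\qquad |c_k-c^*|\le\alpha^k|c_0-c^*|.$$

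*Proof.* The function $\Psi(c)=\frac12(|c|^2-F(c)/\eta)$ is a supremum of affine functions, as observed in [14], and $\nabla\Psi=T$. By Lemma 3, $\frac12|c|^2-\Psi$ is convex too. So $T$ is 1-Lipschitz, which gives the second bound.

The first follows from the standard argument for gradient descent [15]. We have $\nabla J(c_k)=2w(c_k-c_{k+1})$ and $J(c_{k+1})\le J(c_k)-w|c_k-c_{k+1}|^2$. Convexity of $J$ then gives
$$J(c_{k+1})-J(c^*)\le w\big(|c_k-c^*|^2-|c_{k+1}-c^*|^2\big).$$
Sum over $k$, and use the monotonicity of $J(c_k)$. Finally, $|c_k-c^*|$ does not increase, so taking $c^*$ to be a limit point gives convergence. ∎

### B. The exact order for log-concave densities

**Theorem 4.** *Let $\varepsilon=0$ and $c_0=\mathbb EX$. For every log-concave density, in every dimension,*
$$\frac{J(c_k)}{\min J}-1\le\frac{355}{k\eta^2}.$$
*Conversely, for every $\eta\le1/5$ and $k\ge\eta^{-2}$, some scalar log-concave density makes the left side at least $0.03/(k\eta^2)$.*

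*Proof.* Let $c^*\in C^*$ and $\Delta=|c^*-c_0|$; we may assume $\Delta>0$. The component of $X-c_0$ along $c^*-c_0$ has mean zero and a log-concave density $f$. Fradelizi's inequality [16] states that $\sup f\le e f(0)$. So $f\ge f(t)/e$ on $[0,t]$, and hence $f(t)\le e/t$ for $t>0$.

It follows that $P(B(c^*,r))\le4er/\Delta$ for $r\le\Delta/2$, and this bound is trivial for larger $r$. Thus $r_u(c^*)\ge u\Delta/(4e)$, and
$$\min J\ge\frac{\eta^3\Delta^2}{48e^2}.$$
Corollary 1 gives the upper bound, since $48e^2<355$.

For the lower bound, take $p\propto e^{-\lambda x}$ on $(0,1)$, with $\lambda=0.3/(k\eta^2)\le1$. Then $p\ge1/2$. So for $c\in[0.2,0.5]$, we have $r_\eta(c)\le\eta$ and $S(c)\subset[0,1]$.

On a subinterval of half-length $r$, the conditional mean lies to the left of the midpoint by
$$r\coth(\lambda r)-1/\lambda\le\lambda r^2/3.$$
Hence $c_0\in[0.4,0.5]$, each of the first $k$ steps moves left by at most $0.1/k$, and $c_k\ge0.3$. By (3), $r_u'=\tanh(\lambda r_u)\ge\lambda r_u/2$ on $[0.2,0.5]$, so $F'\ge\lambda F$ there. Therefore $F(c_k)/F(0.2)\ge1+\lambda/10$. ∎

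## VI. Concluding remarks

### A. The conjecture on fast convergence

The conjecture in [2] does not name a rate. Theorem 4 settles its uniform version for mean square error. Started at the mean, centering reaches relative accuracy $\delta$ in $O(1/(\delta\eta^2))$ steps for every log-concave density, and this order cannot be improved. In particular, no geometric rate holds uniformly over that class on an ideal link.

### B. What remains open

The exponent $n-1+1/s$ is exact when all loss probabilities are admitted. It is also exact for convexity of $F$, since a convex $F$ would rule out the examples of Theorem 2.

For uniqueness on the ideal link alone, with $n\ge2$, we have shown only that the critical exponent lies in $[n-1,\ n-1+1/s]$. The scalar case suggests the value $n-1$, but we have no proof. We also make no claim of sharpness for $s>2$.
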